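# Control Complexity in Fallback Voting with Single-Peaked Electorates

Claude

*Autonomous unpublished manuscript*

## Abstract

Fallback voting resists 20 of the 22 standard types of electoral control. We ask how much of this resistance remains when the electorate is single-peaked, and we settle all 22 cases. We work in the unique-winner model, with unweighted votes, a given axis, and ballots that may approve of any number of candidates.

Exactly seven resistances survive: the six types of constructive control by partition, and destructive control by partition of voters when ties promote. The other 15 problems are solvable in polynomial time. They include every type of control by adding or deleting candidates or voters. We also show that plurality and approval voting have no resistance left in single-peaked electorates (unless P = NP). Thus the partition resistances of fallback voting withstand a restriction that removes those of both systems.

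## 1 Introduction

In electoral control, a chair tries to make a candidate win, or not win, by adding, deleting, or partitioning candidates or voters [BTT92, HHR07]. An election system resists a type of control if the chair's problem is NP-hard. Erdélyi, Piras, and Rothe [EPR10] proved 19 resistances for fallback voting, a system of Brams and Sanver [BS09] that combines approvals with rankings. The count was later raised to 20, and the remaining two types are easy [EFRS15].

Resistance counts conceal where the hardness comes from. Fallback voting resists all candidate control, but so does plurality. It resists all constructive voter control, but so does approval voting. Faliszewski et al. [FHHR11] showed that the resistances of plurality and approval to adding and deleting vanish when preferences are single-peaked, that is, when they are organized along one left-right axis. This suggests a test for the hybrid: *does fallback voting keep any resistance on electorates where those simpler systems lose theirs?*

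It keeps seven, and we identify them exactly. What distinguishes fallback voting is that the level on which an election is decided is not fixed in advance. On an axis, the level $L$ score of a candidate depends on the two candidates $L$ places away. We show that a single election can still be controlled efficiently, by scanning the axis at four places simultaneously. A partition, however, creates two elections that may be decided on different levels, and their interaction can encode satisfiability. Destructive partition of candidates is easy for a separate reason: a candidate with a majority of approvals who never loses can tie with at most four others at a time.

The closest earlier work concerns other systems. The algorithms for plurality in [FHHR11] use that a score depends only on adjacent candidates. Faliszewski, Hemaspaandra, and Hemaspaandra [FHH14] extend this to neighborhoods of constant radius, whereas our radius is unbounded. Brandt et al. [BBHH15] give single-peaked control algorithms for Condorcet-type systems. Some hardness is known to survive single-peakedness: Yang [Yan17] shows this for adding and deleting votes under Borda, and Menon and Larson [ML16] for manipulation and bribery with truncated ballots. We know of no earlier study of fallback or Bucklin control in single-peaked electorates, and of no earlier NP-hardness result for control by partition in such electorates.

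Section 2 gives the definitions. Section 3 states and proves the classification, and Section 4 lists open questions.

## 2 Preliminaries

### 2.1 Elections and Electoral Control

An election $(C,V)$ has a candidate set $C$ and a list $V$ of votes. For $X\subseteq C$, the election $(X,V)$ uses the votes restricted to $X$. In *constructive* control the chair wants a distinguished candidate to be the unique winner. In *destructive* control the chair wants to prevent this. Each goal is combined with eleven actions [BTT92, HHR07, EPR10]:

- Add at most $k$, or any number of, candidates from a given pool.
- Delete at most $k$ candidates other than the distinguished one.
- Add at most $k$ votes from a given pool, or delete at most $k$ votes.
- *Partition of candidates:* split $C$ into $C_1,C_2$. The candidates promoted from $(C_1,V)$ meet all of $C_2$ in a final round.
- *Run-off partition of candidates:* the candidates promoted from $(C_1,V)$ and $(C_2,V)$ meet in the final.
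- *Partition of voters:* split $V$ into $V_1,V_2$. The candidates promoted from $(C,V_1)$ and $(C,V_2)$ meet in the final.

Parts may be empty, and the final always uses all of $V$. Each partition action has two models. In TP (ties promote), all winners of a subelection are promoted. In TE (ties eliminate), only a unique winner is.

A system is *susceptible* to a control type if the action can sometimes turn failure into success, and *immune* otherwise. A susceptible system is *resistant* if the decision problem is NP-hard and *vulnerable* if it is in P.

### 2.2 Fallback Voting

A vote is a strict ranking of the candidates that the voter approves of. It may be empty. Let $\mathit{score}(x)$ be the number of approvals of $x$, and let $\mathit{score}^i(x)$ be the number of votes with $x$ among their first $i$ positions. A *majority* means more than $|V|/2$ points.

If some candidate has a majority on some level, let $L$ be the first such level. The election is then *decided on level $L$*, and the candidates with the highest level $L$ score win. Otherwise it is *decided by approvals*, and the candidates with the most approvals win. Bucklin voting is the special case in which every voter approves of everyone.

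The following is immediate from the definition.

**Fact 2.1.** A participating candidate $c$ is not the unique winner if and only if there is a participant $d\ne c$ such that one of the following holds:

1. $c$ has no majority of approvals and $\mathit{score}(d)\ge \mathit{score}(c)$.
2. $c$ first has a majority on level $i$, and either $d$ has a majority on level $i-1$ or $\mathit{score}^i(d)\ge \mathit{score}^i(c)$.

### 2.3 Single-Peaked Electorates

An *axis* is a left-to-right order of $C$, and $[x,y]$ denotes an interval of it. A vote is *single-peaked* if, for every $i$, the candidates in its first $i$ positions form an interval. Equivalently, it is an initial segment of a single-peaked linear order. This property is preserved by restriction to a subset of $C$. As in [FHHR11], the axis is part of the input and covers all candidates and votes, including those in a pool.

We use two algorithmic tools.

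- A *scan* is a nondeterministic procedure that stores a constant number of polynomially bounded integers. An accepting run can be found in polynomial time by searching the graph of its configurations.
- A 0/1 matrix in which the ones of each column are consecutive is totally unimodular. Integer programs with such a matrix and with integer bounds on rows and variables are therefore solvable in polynomial time [Sch86]. Peters [Pet18] uses this connection for single-peaked committee elections.

## 3 Results

### 3.1 Overview

**Theorem 3.1.** For single-peaked electorates, in the model of Section 2, fallback voting is resistant to seven and vulnerable to 15 of the 22 control types, as shown in Table 1.

| Control by | General: Const. | General: Dest. | Single-peaked: Const. | Single-peaked: Dest. |
|---|---|---|---|---|
| Adding candidates (unlimited) | R | R | **V** | **V** |
| Adding candidates (limited) | R | R | **V** | **V** |
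| Deleting candidates | R | R | **V** | **V** |
| Partition of candidates, TE | R | R | **R** | **V** |
| Partition of candidates, TP | R | R | **R** | **V** |
| Run-off partition of candidates, TE | R | R | **R** | **V** |
| Run-off partition of candidates, TP | R | R | **R** | **V** |
| Adding voters | R | V | **V** | V |
| Deleting voters | R | V | **V** | V |
| Partition of voters, TE | R | R | **R** | **V** |
| Partition of voters, TP | R | R | **R** | **R** |

*Table 1. R means resistant and V means vulnerable. The general results are from [EPR10, EFRS15]. Bold entries are new.*

All 22 problems are in NP, so the seven hard ones are NP-complete. Throughout Sections 3.2–3.4, electorates are single-peaked.

### 3.2 Susceptibility

**Lemma 3.2.** Fallback voting is susceptible to all 22 control types in single-peaked electorates.

**Proof.** Take the axis $a,b,c$ and five votes: $a$; $\;a\,b$; twice $c\,b\,a$; and an empty vote. The unique winner is $b$. Each of the following makes $a$ the unique winner:

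- deleting $c$;
- deleting the two votes $c\,b\,a$;
- partitioning the candidates into $\{a,b\}$ and $\{c\}$;
- separating the two votes $c\,b\,a$ from the other three.

Reversing the two deletions covers control by adding. ∎

### 3.3 Candidate Control

We first give the algorithms and then the reduction. Write $W(X)$ for the winner set of $(X,V)$.

For the algorithms, imagine arbitrarily many *phantom* candidates at both ends of the axis. Nobody approves of them, and they do not affect any score. The *$i$th neighbors* of $x$ in $X$ are the candidates $i$ places to its left and right in $X$, phantoms included. Let $N(y,x)$ be the number of voters who approve of $x$ and rank $y$ above $x$.

**Lemma 3.3.** If $x^-$ and $x^+$ are the $i$th neighbors of $x$ in $X$, then in $(X,V)$,
$$\mathit{score}^i(x)=\mathit{score}(x)-N(x^-,x)-N(x^+,x).$$
Moreover, two candidates with a majority on level $i$ are fewer than $i$ places apart in $X$.

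**Proof.** Suppose a voter approves of $x$. The candidates ranked above $x$ form an interval of $X$ that is empty or adjacent to $x$. It has at least $i$ members exactly if it contains $x^-$ or $x^+$, and it cannot contain both. For the second statement, two majorities share a voter, whose first $i$ positions form an interval. ∎

Given a partition of $C$ into classes $B_1,\dots,B_t$, the *census* of $X\subseteq C$ is the list of all numbers $|X\cap B_j|$ and $|W(X)\cap B_j|$.

**Lemma 3.4.** For fixed $t$, one can compute in polynomial time every census that occurs, together with a set realizing it.

**Proof.** We describe scans that keep the $2t$ numbers as counters. The empty set is handled separately.

For elections decided by approvals, guess the top score $s\le |V|/2$. Go through the candidates with at most $s$ approvals and guess which of them belong to $X$. The winners are those with exactly $s$ approvals, and there must be at least one.

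For the other elections, guess the deciding level $L$ and the winning score $s>|V|/2$. Index $X$, including phantoms, from left to right so that $x_0$ is a winner. It suffices to have $2|C|+1$ phantoms at each end. For $-1\le i\le L$, define *column $i$* as
$$(x_{i-2L},\;x_{i-L},\;x_i,\;x_{i+L}).$$
Guess the columns in order, each entrywise strictly to the right of its predecessor. Store only columns $-1$ and $0$ and the three most recent ones. For $i\in\{-1,0\}$, check that the last three entries of column $i$ equal the first three entries of column $i+L$. The column sequences passing these checks correspond exactly to the increasing sequences $x_{-2L-1},\dots,x_{2L}$.

For $0\le i<L$, Lemma 3.3 gives the level $L$ and level $L-1$ scores of $x_{i-L}$ and $x_i$ from columns $i-1,i,i+1$. (Level $0$ scores are zero.) Check that neither candidate has a majority on level $L-1$. Check also that both have at most $s$ points on level $L$, with equality for $x_0$.

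By Lemma 3.3, no candidate outside $x_{-L},\dots,x_{L-1}$ has a majority on level $L$. So these checks verify the guess and identify all winners. Update the counters for the non-phantom candidates in columns $0,\dots,L-1$ and among $x_{-2L-1},x_{2L}$. Finally, guess and count the members of $X$ outside $[x_{-2L-1},x_{2L}]$, none of whom wins. ∎

**Theorem 3.5.** In single-peaked electorates, fallback voting is vulnerable to constructive and destructive control by adding candidates (limited or unlimited) and by deleting candidates.

**Proof.** Apply Lemma 3.4 with three classes: the distinguished candidate, the other original candidates, and the pool. The census of a set tells whether it results from a legal action and whether that action succeeds. ∎

Destructive partition in model TP requires a bound on ties.

**Lemma 3.6.** Suppose $c$ has a majority of approvals and is a winner of every set containing $c$. If $c\in X$ and $(X,V)$ is decided on level $L$, then every other winner of $X$ is a first or an $(L-1)$th neighbor of $c$.

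**Proof.** Index $X$ so that $c=x_0$, and let $s$ be the winning score. Suppose the statement fails. By Lemma 3.3 and symmetry, there is a winner $d=x_{-\delta}$ with $2\le\delta\le L-2$.

Since $c$ gains points on level $L$, we have
$$N(x_{L-1},c)>N(x_L,c)\quad\text{or}\quad N(x_{-L+1},c)>N(x_{-L},c).$$
Delete $x_{-L-1}$. In the first case also delete $x_{-1}$, and otherwise also delete $x_1$.

On each side of $d$, we have deleted one candidate strictly between $d$ and its $L$th neighbor. So $d$ now has $s$ points on level $L-1$.

The new $(L-1)$th neighbors of $c$ are $x_{-L},x_{L-1}$ in the first case and $x_{-L+1},x_L$ in the second. Either way, $c$ has fewer than $s$ points on level $L-1$. Its new level $L-2$ score is at most its old level $L-1$ score, which is not a majority. Hence $c$ is not a winner of the new set, a contradiction. ∎

**Theorem 3.7.** In single-peaked electorates, fallback voting is vulnerable to destructive control by partition and by run-off partition of candidates, in both TE and TP.

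**Proof.** Let $c$ be the distinguished candidate. In model TE, control is possible exactly if $c$ fails to be the unique winner of some set containing $c$, since that set can serve as $C_1$ (see also [HHM20]). Lemma 3.4 decides this.

Now consider TP. If $c$ is not a winner of some set containing $c$, control is possible, and Lemma 3.4 detects it. So assume $c$ is a winner of all such sets. If $c$ has no majority of approvals, then nobody has more approvals than $c$, and every election is decided by approvals. Control is then possible exactly if someone has equally many. So assume also that $c$ has a majority of approvals.

For $Z\subseteq C$, the *cells* of $Z$ are the singletons of $Z$ and the maximal intervals avoiding $Z$. Two sets are *$Z$-equivalent* if they have equally many members in each cell. Suppose $x\in Y$ and $Z$ contains $x$ and its non-phantom $i$th neighbors in $Y$. By Lemma 3.3, $x$ has the same level $i$ score in every set that is $Z$-equivalent to $Y$.

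The algorithm tries every $Z$ with $|Z|\le25$ and every census over the cells of $Z$. It takes one set realizing that census, uses it as one part of the partition, and tests the outcome. We show that it finds a successful partition if there is one.

Let $(C_1,C_2)$ be successful, with set of finalists $Y$. Put into $Z$ the candidate $c$, a candidate $d$ as in Fact 2.1(2), and their $i$th and $(i-1)$th neighbors in $Y$, omitting phantoms. These are at most ten candidates. Then $c$ is not the unique winner of any set that is $Z$-equivalent to $Y$, and this remains true if $Z$ is enlarged.

Without run-off, $Y=W(C_1)\cup(C-C_1)$. Replacing $C_1$ by a set with the same census gives a $Z$-equivalent final, so the algorithm succeeds.

With run-off, let $c\in C_1$, and let $C_1$ be decided on level $L$. Add to $Z$ the first, $(L-1)$th, and $L$th neighbors of $c$ in $C_1$. Also add the $L$th neighbors of its first and $(L-1)$th neighbors. Now $|Z|\le 25$.

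Replace $C_2$ by a set with the same census. Its complement is $Z$-equivalent to $C_1$. There, $c$ is a winner by assumption and again first has a majority on level $L$. The at most four candidates allowed by Lemma 3.6 to tie with $c$ are unchanged, and so are their level $L$ scores. The complement therefore has winner set $W(C_1)$. Again the new final is $Z$-equivalent to $Y$. ∎

We turn to hardness. The next lemma lets us specify an election by intervals rather than by votes. Fix an axis, a single-peaked linear order $\succ$ on $C$, and a set of *contenders* that includes two candidates $p$ and $q$. Each contender $x$ has a list of two to four intervals with $x$ as an endpoint, where repetitions are allowed. The lists of $p$ and $q$ have length two.

The *count* of an interval $I$ in $X$ is $|X\cap I|$. For a contender $x\in X$, let $\beta_X(x)$ be its position in the restriction of $\succ$ to $X$, and put
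$$\lambda_X(x)=\max\{\beta_X(x),\ \text{the second smallest count in $X$ on the list of }x\}.$$

**Lemma 3.8.** One can construct in polynomial time a single-peaked $V$ with the following property. Every set $X$ containing a contender has a unique winner, and this winner is a contender minimizing $\lambda_X$. Among minimizers, $p$ takes precedence over everyone, and $q$ over everyone but $p$.

**Proof.** Let $M$ be the number of contenders. Put $w_p=10M$ and $w_q=9M$, and give the other contenders distinct integers $w_x\in[2M,3M)$. The voters are as follows.

1. For each interval $I$ on the list of $x$, there are $w_x$ voters who rank $I-\{x\}$ according to $\succ$ and then $x$. Let $\Pi$ be the size of this group. Let $\iota(x)$ be the number of its voters who approve of $x$ but were created for other contenders.
2. For each contender $x$, there are $\Pi+10M-\iota(x)-w_x$ voters who approve only of $x$.
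3. There are $\Omega$ voters with vote $\succ$, where $\Omega$ is $30M$ plus the size of group 2.
4. Empty votes bring the total to $2\Theta$, where $\Theta=\Omega+\Pi+10M$.

All votes are single-peaked, and only contenders can have a majority.

On a level $i<\beta_X(x)$, contender $x$ has at most $\Theta-\Omega+3w_x\le\Theta$ points. On a level $i\ge\beta_X(x)$, it has exactly $\Theta+(k-1)w_x$ points, where $k$ is the number of its intervals with count at most $i$. So $x$ first has a majority on level $\lambda_X(x)$.

On that level its score exceeds $\Theta$ by $10M$ if $x=p$, by $9M$ if $x=q$, and by $w_x$, $2w_x$, or $3w_x$ otherwise. The latter values are below $9M$ and differ for different contenders. ∎

We reduce from the following NP-complete problem [GJ79].

**Name:** Monotone Satisfiability.
**Instance:** Variables $1,\dots,n$ and $m$ nonempty clauses, each having only positive or only negative literals.
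**Question:** Is there a satisfying assignment?

We may assume that $n\ge2$, that the positive clauses are listed before the negative ones, and that the first clause is positive.

**Construction 3.9.** Let $\varepsilon=0$ for run-off partition and $\varepsilon=1$ for partition without run-off. Put $J=mn$. *Step* $j=(t-1)n+i$ belongs to clause $t$ and variable $i$. It has up to three candidates, called its *options*:

- a *low* option with key $3j-2$, if $i>1$;
- a *middle* option with key $3j$, if variable $i$ occurs in clause $t$;
- a *high* option with key $3j+2$, if $i<n$.

Let $K$ be the set of all options, arranged by increasing key. Note that $|K|>J$. The axis is
$$A_1\cdots A_{J+n}\quad O\quad K\quad p\quad y_0\cdots y_J\quad q\quad P\quad R_1\cdots R_{J+1}\quad z,$$
where $|O|=1+\varepsilon$ and $|P|=|K|-J$.

Block $R_j$ consists of $r_j$ followed by $r'_j$. For $n<j\le J$, block $A_j$ consists of $a'_j$ followed by $a_j$. For all other $j$ it is a single candidate $a'_j=a_j$. Let $o$ be the first member of $O$ and $r'_0$ the last member of $P$. We write $A_{i..j}$ and $R_{i..j}$ for unions of consecutive blocks.

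The order $\succ$ begins with $q,y_J,\dots,y_0$. It continues with $P$ from left to right, then everything left of $y_0$ from right to left, and then the rest from left to right. The contenders and their intervals are:

| Contender | Long intervals | Short intervals |
|---|---|---|
| $p$ | $[a_{J+1},p]$, $[p,r'_{J+1}]$ | |
| $q$ | $[o,q]$, $[q,z]$ | |
| $y_0$ | $[y_0,r'_0]$ twice | |
| $y_j$, $j\ge1$ | $[a'_{j+n},y_j]$, $[y_j,r'_j]$ | $[a_{j+n},y_j]$, $[y_j,r_j]$ |
| option $x$ of step $j$ | $[a'_j,x]$, $[x,r'_j]$ | $[a_j,x]$, $[x,r_j]$ |

Each list consists of the intervals shown, except for middle options. A middle option of a positive clause has two copies each of its long left and short right interval. A middle option of a negative clause has two copies each of its short left and long right interval. The votes come from Lemma 3.8, and the distinguished candidate is $p$.

We record three properties of this construction.

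**(P1)** For an option or a $y_j$ with $j\ge1$, the second smallest count on its list is at least $L$ exactly if both long intervals and at least one short interval have count at least $L$. For a middle option, this short interval must be the right one in a positive clause and the left one in a negative clause.

**(P2)** No option wins a set containing $y_0$. Indeed, for an option $x$,
$$\lambda_X(y_0)=|X\cap[y_0,r'_0]|<|X\cap[x,r'_0]|=\beta_X(x).$$

**(P3)** Candidate $p$ wins no set containing some $y_j$. Indeed,
$$\lambda_X(y_j)\le|X\cap[y_j,r'_j]|<|X\cap[p,r'_{J+1}]|\le\lambda_X(p).$$

**Theorem 3.10.** In single-peaked electorates, fallback voting is resistant to constructive control by partition and by run-off partition of candidates, in both TE and TP.

**Proof.** We show that the formula is satisfiable if and only if control is possible in Construction 3.9.

*From left to right.* Fix a satisfying assignment and one true literal in each clause. Choose the middle option at the step of that literal. Choose high options at the earlier steps of the clause and low options at the later ones. The chosen options appear on the axis in the order of their steps.

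Let $X_0$ consist of these $J$ options, of $p$, $z$, $r_{J+1}$, $O$, and $A_{1..n}$, and of the following candidates for each step $j$:

- if its variable is true, $r_j$ and (for $j>n$) $a'_j$;
- if its variable is false, $r'_j$ and (for $j>n$) $a_j$.

Let $X'=C-X_0$, and use the partition $(X',X_0)$.

In $X'$, every long interval of $q$ and of each $y_j$ has count $L'=J+2+|P|$. For $j\ge1$, so does the short left interval of $y_j$ if the variable of step $j$ is true, and the short right one if it is false. Each option $x\in X'$ has $\beta_{X'}(x)>L'$. Hence $q$ wins $X'$.

Let $X=X_0$ if $\varepsilon=0$, and $X=X_0\cup\{q\}$ if $\varepsilon=1$. In $X$, every long interval of $p$ and of each chosen option has count $L=J+2+\varepsilon$. So does the short right interval of a chosen option if its variable is true, and the short left one if it is false. By (P1), all chosen options have $\lambda_X\ge L=\lambda_X(p)$. If $\varepsilon=1$, then also $\lambda_X(q)\ge|X\cap[q,z]|=L$. Hence $p$ wins $X$.

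For $\varepsilon=1$, the set $X$ is the final. For $\varepsilon=0$, the final is $\{p,q\}$. Both candidates have $\lambda=2$ there, so $p$ wins.

*From right to left.* Consider a successful partition. With run-off, let $X$ be the part containing $p$ and $X'$ the other part. By (P3), all $y_j$ lie in $X'$. The unique winner of $X'$ meets $p$ in the final, so by (P2) and (P3) it is $q$.

Without run-off, $p\in C_1$ is impossible, because $y_0$ would meet $p$ in $C_1$ or in the final. So $p\in C_2$, and all $y_j$ lie in $X'=C_1$. Again $q$ wins $X'$. Put $X=C_2\cup\{q\}$.

In both cases, $p$ wins $X$, $q$ wins $X'$, and each candidate other than $q$ lies in exactly one of the two sets. Let $L=\lambda_X(p)$ and $L'=\lambda_{X'}(q)$. We proceed in four stages.

*Stage 1: bounds from $X'$.* We have
$$|X'\cap K|+J+2\le|X'\cap[o,q]|\le L'\le\lambda_{X'}(y_0)\le J+2+|P|.$$
So $X$ contains at least $J$ options. Also $\beta_{X'}(y_j)\le J+2\le L'$, with strict inequality since $\beta_{X'}(y_j)\le J+1$, for every $j\ge1$. By (P1), the long intervals of these $y_j$ have count at least $L'$ in $X'$. So does the interval of $y_0$.

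The counts of $[q,r'_{J+1}]$ and $[o,q]$ are at most $L'$. Subtracting them from the counts of the long right and left intervals of $y_j$ gives
$$(J-j+1)-|X'\cap R_{j+1..J+1}|\ge0\qquad(0\le j\le J),\tag{1}$$
$$|X'\cap A_{j+n..J+n}|-(J-j+1)\ge0\qquad(1\le j\le J).\tag{2}$$
Taking complements, and using that $A_1,\dots,A_n$ and $A_{J+1},\dots,A_{J+n}$ are singletons, we get
$$|X\cap R_{j+1..J+1}|\ge J-j+1\quad(0\le j\le J),\qquad |X\cap A_{j..J}|\le J-j+1\quad(1\le j\le J).\tag{3}$$

*Stage 2: the options in $X$.* Let $x$ be the $t$th option of $X$ from the right, where $t\le J$, and let $j$ be its step. By (3) with $j=0$,
$$\beta_X(x)=t+|X\cap[p,r'_0]|<|X\cap[p,r'_{J+1}]|\le L.$$
So the conditions of (P1) hold for $x$. Subtracting the counts of the intervals of $p$ from those of the long intervals of $x$ gives
$$|X\cap R_{j+1..J+1}|\le t\le|X\cap A_{j..J}|.$$
Together with (3), this forces $t=J-j+1$ and equality throughout. Thus the $J$ rightmost options of $X$ are $x_1,\dots,x_J$ from left to right, where $x_j$ belongs to step $j$. Moreover, (3) is tight for $1\le j\le J$, and both long intervals of $x_j$ have count exactly $L$.

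Consequently, the short right interval of $x_j$ has count at least $L$ exactly if $r'_j\notin X$. For $j>n$, the short left one has count at least $L$ exactly if $a'_j\notin X$. In particular,
$$r'_j\notin X\quad\text{or}\quad a'_j\notin X\qquad(n<j\le J).\tag{4}$$

*Stage 3: consistency.* Let $1\le j\le J-n$. Tightness of (3) makes (1) and (2) tight, so both long intervals of $y_j$ have count exactly $L'$ in $X'$. By (P1), $r'_j\in X$ or $a'_{j+n}\in X$. With (4), we obtain
$$r'_j\notin X\ \Longrightarrow\ a'_{j+n}\in X\ \Longrightarrow\ r'_{j+n}\notin X.\tag{5}$$

*Stage 4: the assignment.* The high option of a step lies to the right of the low option of the next step. So if $x_j$ is high, then $x_{j+1}$ is not low. The first step of a clause has no low option, and its last step has no high option. Hence every clause has a step $j$ for which $x_j$ is a middle option.

Make a variable true exactly if it has such a step in some positive clause. This satisfies all positive clauses. Suppose $x_{j'}$ is a middle option of a negative clause and its variable is true. Then some earlier step $j\equiv j'\pmod n$ has $r'_j\notin X$. Iterating (5) gives $a'_{j'}\in X$, whereas (P1) for $x_{j'}$ requires $a'_{j'}\notin X$. So that variable is false, and the negative clauses are satisfied too. ∎

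### 3.4 Voter Control

**Lemma 3.11.** Given a single-peaked election $(C,V)$, a sublist $V_0$ of mandatory votes, a candidate $p$, and a number $N$, one can decide in polynomial time whether $p$ is the unique winner of $(C,V')$ for some $V'$ with $V_0\subseteq V'\subseteq V$ and $|V'|=N$.

**Proof.** First consider elections decided on a level $L$. Try all $L$ and all winning scores $s>N/2$. We need
$$\mathit{score}^L(p)=s,\qquad \mathit{score}^L(x)\le s-1,\qquad \mathit{score}^{L-1}(x)\le\lfloor N/2\rfloor\qquad(x\neq p).$$
A candidate at least $L$ places from $p$ has at most $N-s$ points on level $L$, so its constraints can be dropped.

Form a 0/1 matrix with one column per vote and one row per remaining constraint. Order the rows along the axis, putting the level $L$ row of each $x\ne p$ on the side facing $p$. There are three kinds of votes.

- A *central* vote has $p$ among its first $L$ positions. Its $L$th candidate, if any, is an endpoint of the interval formed by these positions. So its column has consecutive ones.
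- A noncentral vote with fewer than $L$ approvals covers both rows of each relevant candidate in an interval. Its column also has consecutive ones.
- Every other vote has its first $L$ positions entirely to the left or entirely to the right of $p$.

Take a vote of the third kind on the left, and let $b$ be the right end of its first $L$ positions. The left end is too far from $p$ to have a row. So the column covers all rows of candidates left of $b$, and one or both rows of $b$ if these exist. Such columns are nested under inclusion, and the same holds on the right.

For each side, try every number of votes of the third kind. By nestedness, we may take the mandatory ones and then the smallest optional ones. The remaining columns have consecutive ones, so we can maximize the total number of selected votes subject to the constraints, with the mandatory votes selected.

Accept if this total is at least $N$ and at most $N-s$ mandatory votes are noncentral. These conditions are necessary. They are sufficient because discarding optional noncentral votes until $N$ votes remain preserves all constraints.

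For elections decided by approvals, try all $s\le N/2$. Use one row per candidate, requiring $s$ approvals for $p$ and at most $s-1$ for the others. All columns have consecutive ones, and the same argument applies, with the votes approving of $p$ as the central ones. ∎

**Theorem 3.12.** In single-peaked electorates, fallback voting is vulnerable to constructive and destructive control by adding and by deleting voters, and to destructive control by partition of voters in model TE.

**Proof.** The two constructive cases follow from Lemma 3.11 by trying all permitted $N$. Destructive adding and deleting are in P for all electorates [EPR10, EFRS15].

Destructive partition in model TE succeeds against $c$ exactly if one of the following holds:

1. There is a partition in which $c$ is the unique winner of neither part.
2. Some $d\ne c$ is the unique winner of $(C,V_1)$ for a sublist $V_1$, and $c$ is not the unique winner of $(\{c,d\},V)$.

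Lemma 3.11 decides the second condition. For the first, guess for each part a candidate and a level as in Fact 2.1. Then scan the voters, guess the part of each, and keep the two part sizes and the constantly many scores that Fact 2.1 mentions. ∎

The next reduction is from a strongly NP-complete problem [GJ79].

**Name:** Numerical Three-Dimensional Matching.
**Instance:** A bound $D$ in unary and three lists $(f_i),(g_i),(h_i)$, each of $k$ positive integers, with total sum $kD$.
**Question:** Can the lists be reordered so that $f_i+g_i+h_i=D$ for all $i$?

We may assume that $D\ge4$ and that all entries are at most $D-2$. Let $N_f(t)=|\{i:f_i\ge t\}|$, and define $N_g$ and $N_h$ likewise.

**Construction 3.13.** Put $L=2D+2$. The axis is
$$q\quad x_1\cdots x_D\quad z\quad E\quad u_1\cdots u_D\quad y_D\cdots y_1\quad p\quad p'\quad F,$$
with $|E|=L$ and $|F|=4L$. The distinguished candidate is $p$. There are six groups of voters.

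1. For each triple $(f,g,h)$ of positive integers with sum $D$, there are $k$ voters who approve of the candidates strictly between $x_g$ and $y_h$. They rank from $u_f$ leftward and then the rest from left to right. Let $\mu>k$ be the size of this group. Let $M(t)$ be the number of its voters with $g\ge t$, which is also the number with $h\ge t$.
2. There are $s=\mu+2$ *supporters*. One *special* supporter ranks from the last member of $E$ rightward to $p'$, and then leftward to $x_1$. This puts $p$ in position $L$. Every other supporter ranks an interval from right to left, ending at $x_1$. Such a vote is determined by the candidate in position $L$, which is:
   - $p$, for one supporter;
   - $u_{f_i+1}$, for one supporter for each $i$;
   - $u_1$, for the remaining $s-k-2$ supporters.
3. There are $s-1-k$ voters who approve only of $z$.
4. For $1\le t\le D$, there are $M(t)-N_g(t)$ voters who approve only of $x_t$, and $M(t)-N_h(t)$ who approve only of $y_t$. These numbers are nonnegative, since $M(t)\ge k$ for $t\le D-2$. There are also $\mu-k+1$ voters who approve only of $q$.
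5. There are $\Omega$ voters who rank $p'$, then $F$ from left to right, and then everyone from $p$ leftward to $q$. Here $\Omega$ is the total size of groups 1–4.
6. Empty votes are added until groups 4 and 6 together have $H=\Omega+\mu-k$ voters.

Exactly the voters in groups 4 and 6 disapprove of $z$, and $|V|=2H+2s-1$. Candidate $p$ has $\Omega+s$ approvals, which is not a majority. Call the members of $[x_1,p']-\{p\}$ *rivals*. Each rival is approved of by every voter who approves of $p$. By Fact 2.1, $p$ cannot be the unique winner of a final containing a rival.

**Theorem 3.14.** In single-peaked electorates, fallback voting is resistant to constructive control by partition of voters, in both TE and TP.

**Proof.** Call a partition *canonical* if $V_1$ consists of groups 2 and 3 and of $k$ voters from group 1. Then $|V_1|=2s-1$ and $|V_2|=2H$. Let $N'_f,N'_g,N'_h$ be the counting functions of the $k$ chosen triples.

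On level $L$ in $V_1$, candidate $p$ has $s$ points, and $u_t$ has
$$s-1+N'_f(t)-N_f(t)\tag{6}$$
points. Everyone else has at most $s-1$. In $V_2$, candidates $x_t$ and $y_t$ have
$$H+N'_g(t)-N_g(t)\qquad\text{and}\qquad H+N'_h(t)-N_h(t)\tag{7}$$
approvals, respectively. Candidate $q$ has $H+1$, and everyone else has at most $H$.

*From left to right.* A matching gives a canonical partition with $N'_f=N_f$, $N'_g=N_g$, and $N'_h=N_h$. Then $p$ is the unique winner of $V_1$ and $q$ is the unique winner of $V_2$. The final is decided by approvals, and $p$ wins because $\Omega+s>H+1$.

*From right to left.* Take a successful partition, with $p$ promoted from $V_1$. Then no rival is a winner of $V_1$.

Apart from the special supporter, everyone approving of $p$ ranks $p'$ higher. The special supporter puts $p$ and $p'$ in positions $L$ and $L+1$. So $p'$ has at least the score of $p$ in total and on every level other than $L$. Hence $V_1$ is decided on level $L$. The level $L$ score of $p$ is the number $\sigma$ of supporters in $V_1$. Therefore $|V_1|\le2\sigma-1$, and every rival has fewer than $\sigma$ points on that level.

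We claim that no rival has a majority of approvals in $V_2$. We have $|V_2|\ge2H+2(s-\sigma)$. Each of $p$, $p'$, and the members of $F$ has at most $\Omega+s-\sigma$ approvals in $V_2$, which is not a majority.

Every other candidate is ranked by group 5 in a position beyond $4L$. Before that level it has at most $\Omega\le H$ points. On that level it has all its approvals, because the votes in groups 1–4 have length at most $4L$. These positions increase from right to left, so the rightmost candidate with a majority of approvals in $V_2$, if there is one, is the unique winner. If a rival had a majority, this winner would be a rival and would reach the final. This proves the claim.

In particular, at most $H$ voters in $V_2$ approve of $z$, since at most $H$ disapprove. So $V_1$ contains at least $2s-1$ voters who approve of $z$. It follows that $\sigma=s$ and that $V_1$ consists of all supporters and $s-1$ voters from groups 1, 3, and 5.

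On level $L$, the supporters give $s-1$ points to $p'$, so $V_1$ contains nobody from group 5. They give $s-1-k$ points to $u_1$, so $V_1$ contains at most $k$ voters from group 1. The partition is therefore canonical.

By (6), (7), and the claim, we have $N'_f\le N_f$, $N'_g\le N_g$, and $N'_h\le N_h$ pointwise. Summing these inequalities over $1\le t\le D$ gives $kD$ on both sides. So all of them are equalities, and the chosen triples form a matching. ∎

The last case uses Hitting Set [GJ79].

**Name:** Hitting Set.
**Instance:** A set $B=\{b_1,\dots,b_m\}$, nonempty subsets $S_1,\dots,S_n$ with $n\ge1$, and a positive integer $k$.
**Question:** Does some set of at most $k$ elements of $B$ meet every $S_j$?

From [EPR10] we borrow the idea of giving the distinguished candidate exactly half of the first places.

**Construction 3.15.** Let $Z_0,\dots,Z_{m+n}$ be blocks of $k+1$ candidates each, and let $T$ be the sequence
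$$Z_0\;b_1\;Z_1\;b_2\;\cdots\;b_m\;Z_m\;Z_{m+1}\;\cdots\;Z_{m+n}.$$
Put $\tau=|T|$ and $\ell=2\tau$. The axis is
$$T'\quad T\quad c\quad P\quad G,$$
with $|T'|=\tau-1$, $|P|=\ell-2$, and $|G|=\ell$. Let $d$ be the leftmost member of $G$, and let $P_0$ consist of the leftmost $\tau-k-2$ members of $P$. The distinguished candidate is $c$.

Define a list of intervals of $T$. For each pair $(i,j)$ with $b_i\in S_j$, it contains a *prefix* from $Z_0$ through $Z_{i-1}$ and a *middle interval* from $Z_i$ through $Z_{m+j-1}$. For each $j$, it contains one *suffix* from $Z_{m+j}$ through $Z_{m+n}$. Let $\gamma$ be the length of this list.

In the following votes, blocks are ranked from left to right unless marked as reversed.

| Group | Number | Vote |
|---|---|---|
| 1 | $n$ | $c\;P_0$ |
| 2 | $2n$ | $c\;P\;G$, then $T$ reversed |
| 3 | $\gamma+1$ | $c\;P\;G$ |
| 4 | $n+1$ | $T'\;T\;c\;P$ |
| 5 | $n+1$ | $G$ reversed |
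| 6 | $\gamma$ | one vote for each listed interval |
| 7 | $n-1$ | empty |

Groups 1–3 and groups 4–7 each have $H=3n+\gamma+1$ voters.

**Claim 3.16.** Let $Y$ be a set of finalists containing $c$, and put $\lambda=|Y\cap(T'\cup T)|+1$. Then $c$ fails to be the unique winner exactly if some $x\in Y\cap G$ satisfies
$$\max\{\text{number of finalists in }[c,x],\ \text{number of finalists from $x$ rightward}\}<\lambda.\tag{8}$$

**Proof.** Candidate $c$ first has a majority on level $\lambda$, with $H+n+1$ points. Members of $T'\cup T$ have at most $H$ approvals. Members of $P$ need group 4 for a majority, and that group ranks them after $c$. A member $x$ of $G$ has exactly $H+1$ approvals, so it first has a majority on the level given by the left side of (8). On level $\lambda$ itself, $c$ has the higher score. ∎

**Theorem 3.17.** In single-peaked electorates, fallback voting is resistant to destructive control by partition of voters in model TP.

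**Proof.** Call a part *balanced* if exactly half of its voters rank $c$ first. Either both parts are balanced, or $c$ is the unique winner of one part on level 1.

Before level $\ell$, each candidate gets points only from groups 1–3 or only from groups 4–7. On level $\ell$, this still holds for everyone except $c$ and $d$. So a balanced part containing a voter of group 4 is decided on level $\ell$, and its winners lie in $\{c,d\}$. If the part has $n_i$ voters from group $i$, then the lead of $c$ over $d$ on that level is
$$n_1+n_4-n_5.\tag{9}$$

*From left to right.* Let $B'$ be a hitting set of size at most $k$. For each $j$, pick some $b_i\in B'\cap S_j$. The prefix and middle interval of $(i,j)$ and the suffix of $j$ cover $T-\{b_i\}$ exactly once. Let $V_1$ consist of these $3n$ voters and groups 1 and 2.

This part has $6n$ voters and is decided by approvals, with top score $3n$. Its winners are $c$, the members of $P_0$, and at least $\tau-k$ members of $T$. By (9), the winners of $V_2$ are $c$ and $d$. In the final, the left side of (8) for $d$ is $\tau-k$, which is less than $\lambda$. So control succeeds.

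*From right to left.* Take a successful partition, with winner sets $W_1,W_2$ and $Y=W_1\cup W_2$. We can name the parts so that
$$c\in W_2\subseteq\{c,d\}.$$
This is clear if the parts are unbalanced. If they are balanced and one part contains all of group 4, then (9) is nonnegative there. If both contain voters of group 4, then (9) is positive in one of them, because the two values sum to $n$.

The left side of (8) is at least 2. So $Y$ meets $G$, and $W_1$ contains at least two members of $T'\cup T$.

We first show that $W_1$ does not meet $G$. Suppose it does. Members of $G$ receive all their points by level $2\ell-1$. No vote has both a member of $G$ and a member of $T'\cup T$ in its first $2\ell-1$ positions. Since two majorities share a voter, two such candidates cannot win together on a level. Thus $V_1$ is decided by approvals.

All members of $G$ are approved of by the same voters, so $G\subseteq Y$. The two numbers in (8) then sum to at least $\ell+2$, and their maximum is at least $\tau+1$. For (8) to hold, some member of $T'$ must therefore be in $W_1$. But every voter approving of that candidate approves of all of $T'\cup T\cup\{c\}\cup P$. Hence $Y=C$. Now $\lambda=\ell$ and the left side of (8) is at least $\ell$, a contradiction.

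It follows that $Y\cap G=\{d\}$ and $d\in W_2$, so both parts are balanced. Since $W_1\not\subseteq\{c,d\}$, all of group 4 lies in $V_2$. As (9) vanishes in $V_2$, all of group 1 lies in $V_1$.

In $V_1$, members of $T'$ have no points. A member of $T$ can get a majority only with the help of group 2, whose votes reach $T$ after those of group 6 have ended. So different members of $T$ cannot first reach a majority on the same level. Since two of them win, $V_1$ is decided by approvals.

The top score in $V_1$ is $|V_1|/2=n+n_2+n_3$, attained by $c$ and by all of $P_0$. Thus the left side of (8) for $d$ is at least $\tau-k$. Hence at least $\tau-k$ members of $T$ lie in $W_1$.

Call an interval *selected* if its voter lies in $V_1$. The *load* of a member of $T$ is the number of selected intervals containing it. Loads are at most $n+n_3$, with equality exactly for winners. At most $k$ members of $T$ do not win, and load is constant on each block $Z_i$. So every block has load $n+n_3$.

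Only the $n$ suffixes contain $Z_{m+n}$, so all of them are selected. Fix $j$. A selected suffix begins at $Z_{m+j}$, and $Z_{m+j-1}$ has the same load. Therefore some selected interval ends at $Z_{m+j-1}$. It is a middle interval, and it begins at some $Z_i$ with $b_i\in S_j$.

No interval ends at $b_i$, so $b_i$ has a smaller load than $Z_i$ and does not win. The at most $k$ members of $B$ outside $W_1$ thus form a hitting set. ∎

Lemma 3.2 and Theorems 3.5, 3.7, 3.10, 3.12, 3.14, and 3.17 together prove Theorem 3.1.

### 3.5 Comparison with Plurality and Approval Voting

For plurality, votes are single-peaked linear orders and the candidates with the most first places win. For approval voting, votes are intervals and the candidates with the most approvals win.

**Proposition 3.18.** In single-peaked electorates, for plurality and for approval voting, each of the 22 control types is either one to which the system is immune or one whose decision problem is in P.

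**Proof.** Adding and deleting are covered by [BTT92, HHR07, FHHR11]. For approval voting, [HHR07] also covers every partition type except constructive partition of voters.

A plurality score depends only on the candidate's two neighbors ([FHHR11], or Lemma 3.3 with $i=1$). To solve a partition problem, guess the top score of each subelection and of the final, and whether each of these elections has a unique winner. Then scan the axis. For each candidate, guess its part, or in the case of voter partition the number of its first places that go to $V_1$. Also guess whether it wins a subelection and whether it is a finalist. All guesses can be verified by storing, for each of the at most three elections, the last two participants with their guessed status and the number of winners so far.

For constructive partition of voters in approval voting, the final is decided by overall approvals. So $p$ must be promoted, and no other candidate with at least as many overall approvals may be. For each part, guess the top score and either a unique winner or two tied winners, including $p$ in one of the parts. A candidate's score in $V_2$ is its overall score minus its score in $V_1$. All requirements thus become upper and lower bounds on scores in $V_1$. The matrix of these scores has consecutive ones in each column. ∎

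## 4 Conclusions and Open Questions

Single-peakedness removes 13 of the 20 control resistances of fallback voting, unless P = NP. The seven that remain all concern partitions, and they include every constructive partition type. Plurality and approval voting keep none. In particular, fallback voting and plurality, which resist the same 14 types of candidate control in general, are separated by single-peaked electorates.

All 15 algorithms apply to Bucklin voting, since it is a special case. Our reductions use partial and empty ballots, so they do not settle the other seven cases for Bucklin voting. A polynomial-time algorithm for any of them would show that the approval component of fallback voting adds resistance. It is also open whether the seven resistances survive when voters and candidates are points on a line and votes are determined by distance.

## References

[BBHH15] F. Brandt, M. Brill, E. Hemaspaandra, and L. Hemaspaandra. Bypassing combinatorial protections: Polynomial-time algorithms for single-peaked electorates. *Journal of Artificial Intelligence Research* 53, 2015.

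[BS09] S. Brams and R. Sanver. Voting systems that combine approval and preference. In *The Mathematics of Preference, Choice and Order*. Springer, 2009.

[BTT92] J. Bartholdi, C. Tovey, and M. Trick. How hard is it to control an election? *Mathematical and Computer Modelling* 16, 1992.

[EFRS15] G. Erdélyi, M. Fellows, J. Rothe, and L. Schend. Control complexity in Bucklin and fallback voting: A theoretical analysis. *Journal of Computer and System Sciences* 81, 2015. See also arXiv:1103.2230.

[EPR10] G. Erdélyi, L. Piras, and J. Rothe. Control complexity in fallback voting. arXiv:1004.3398, 2010.

[FHH14] P. Faliszewski, E. Hemaspaandra, and L. Hemaspaandra. The complexity of manipulative attacks in nearly single-peaked electorates. *Artificial Intelligence* 207, 2014.

[FHHR11] P. Faliszewski, E. Hemaspaandra, L. Hemaspaandra, and J. Rothe. The shield that never was: Societies with single-peaked preferences are more open to manipulation and control. *Information and Computation* 209, 2011.

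[GJ79] M. Garey and D. Johnson. *Computers and Intractability*. Freeman, 1979.

[HHM20] E. Hemaspaandra, L. Hemaspaandra, and C. Menton. Search versus decision for election manipulation problems. *ACM Transactions on Computation Theory* 12, 2020.

[HHR07] E. Hemaspaandra, L. Hemaspaandra, and J. Rothe. Anyone but him: The complexity of precluding an alternative. *Artificial Intelligence* 171, 2007.

[ML16] V. Menon and K. Larson. Reinstating combinatorial protections for manipulation and bribery in single-peaked and nearly single-peaked electorates. In *Proc. AAAI*, 2016.

[Pet18] D. Peters. Single-peakedness and total unimodularity: New polynomial-time algorithms for multi-winner elections. In *Proc. AAAI*, 2018.

[Sch86] A. Schrijver. *Theory of Linear and Integer Programming*. Wiley, 1986.

[Yan17] Y. Yang. On the complexity of Borda control in single-peaked elections. In *Proc. AAMAS*, 2017.
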